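# Strongest Polynomial Invariants of Sets of Affine Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular tree grammar describes infinitely many programs, and a loop in any one of them runs the same body in every iteration. Kim, Nagy, Reps and D'Antoni showed that compositional reasoning about such sets must therefore follow unboundedly many executions at once. We show that exact automatic analysis is nevertheless possible for *affine* programs, whose assignments are rational affine maps and whose branching is nondeterministic or tests only finite-valued variables. Given a grammar of such programs, with loops nested to any depth, and a number $k$, we compute all polynomial equations among $k$ executions of one program that hold throughout the grammar. No degree bound is imposed, and we give no bound on the running time. The main tool is a flattening theorem whose bounds do not depend on the size of the program. We also show that checking one given equation is EXPTIME-hard, and that it becomes undecidable with polynomial assignments.

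## 1 Introduction

This paper asks whether an infinite set of programs with loops can be analyzed automatically without losing any polynomial invariant.

**Example 1.1 (An Invariant of a Set of Loops).** In the following grammar, `*` is a nondeterministic guard and all variables start at $0$.

```
W ::= while * do (c := c+1; B; i := 0)
B ::= skip  |  x := x+1; y := y+2i+1; i := i+1; B
```

Which polynomial equations hold on exit from every program in $L(W)$?

The $n$th body adds $n$ to $x$ and $n^2$ to $y$. After $j$ iterations, $(c,x,y)=(j,jn,jn^2)$. The answer is therefore $i=0$, $x^2=cy$, and their consequences.

Questions of this kind arise in proving that a synthesis problem is unrealizable, and in verifying all programs of a domain-specific language. Kim et al. [16] identified the information that compositional reasoning about them needs. Their *vector-state semantics* records what a single program does on arbitrarily long vectors of inputs, and it supports a relatively complete logic. It does not provide an algorithm for finding invariants.

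***Invariants of a single program.*** Affine programs are the classical setting in which invariants can be found exactly. Karr [14] computes all their affine invariants. Hrushovski, Ouaknine, Pouly and Worrell [10] compute all their polynomial invariants, that is, the Zariski closure of their reachable states. Our objective is the corresponding result for sets.

> *Compute the **strongest polynomial invariant** of a **set of affine programs** given by a grammar.*

***Challenges for sets of programs.*** Two natural reductions fail on Example 1.1. The first turns the grammar into one recursive nondeterministic program. That program may choose a new body in each iteration, so it reaches all points $(j,\sum_l n_l,\sum_l n_l^2)$. These satisfy no nontrivial polynomial equation. The second truncates the vector-state semantics to vectors of length at most $K$. It sees at most $K$ iterations and reports the false invariant $c(c-1)\cdots(c-K)=0$.

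***An exact analysis.*** We view a program as a regular expression over a finite alphabet $\Sigma$ of atomic commands. An *interpretation* $\varphi$ assigns a rational $d\times d$ matrix to each command and extends multiplicatively to words. Let $[\![s]\!]$ be the set of matrices of the traces of a program $s$. For a set $S$ of programs, put
$$\langle\!\langle S\rangle\!\rangle_k=\bigcup_{s\in S}\{(M_1,\dots,M_k): M_1,\dots,M_k\in[\![s]\!]\}.$$
All $k$ entries of a tuple come from the same program.

**Theorem 1.2 (Strongest Invariants of a Set of Programs).** *Given a regular tree grammar $\mathcal G$ of programs, a rational interpretation, and $k\ge1$, one can compute generators of the ideal of all polynomials that vanish on $\langle\!\langle L(\mathcal G)\rangle\!\rangle_k$.*

The proof repairs the second reduction. We show that every execution lies in the Zariski closure of a family obtained by pumping at most $d^2$ cycles in an execution of bounded width. The bound depends only on $d$, so it serves all programs of the grammar at once.

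***Contributions.***

- We compute the Zariski closure of the vector-state semantics truncated at any given width (§4).
- We prove the flattening theorem just described and derive Theorem 1.2 (§5).
- We show that a given equation can be checked at a width determined by its degree and by $d$. This problem is EXPTIME-hard, and undecidable with polynomial assignments (§6).

§2 gives applications and §3 fixes definitions. §7 discusses related work and §8 concludes. Appendices A–C contain full proofs of the two theorems that are only sketched in the text.

## 2 From Programs to Matrices and Back

### 2.1 Strongest Postconditions and Unrealizability

Let a state be a pair $(q,v)$, where $q$ ranges over a finite set and $v$ is a vector of numbers. For each $q$, an atomic command either blocks, or selects a new $q'$ and applies a rational affine map to $v$. Tests on $q$ are such commands. We read `if b then s else t` as $(b;s)+(\neg b;t)$ and `while b do s` as $(b;s)^*;\neg b$.

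**Corollary 2.1 (Strongest Postconditions).** *Given a grammar of such programs and a Zariski-closed set $P$ of $k$-tuples of states, one can compute the closure of the set of $k$-tuples of outputs that some single program produces from some tuple in $P$.*

*Proof.* Encode $(q,v)$ as the row vector with $(1,v)$ in block $q$ and zeros elsewhere. Commands become matrices, and blocking produces the zero vector. Theorem 1.2 and elimination give the closure of the tuples $(\sigma_1M_1,\dots,\sigma_kM_k)$ with $\sigma\in P$ and $M\in\langle\!\langle L(\mathcal G)\rangle\!\rangle_k$. The sum of the leading coordinates of the blocks is $1$ on states and $0$ on the zero vector. Keep the part of the closure where all $k$ sums equal $1$. ∎

For deterministic programs, this is the closure of the divergence-agnostic vector-state semantics of [16] on $P$. In particular, take $k$ rational input-output examples. One can decide whether *any* polynomial postcondition proves them unrealizable, by testing whether the desired output tuple lies outside the closure.

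Guards on the numeric variables, such as the one in the opening example of [16], are outside our scope. With affine equality guards, checking an invariant is undecidable even for one program [19].

### 2.2 Recursion and Tree-Walking Transducers

A context-free grammar is a grammar of loop-free programs. Theorem 1.2 thus includes computing the Zariski closure of the matrix image of a context-free language, which is listed as open in [1]. Loops give a much larger class.

A *nondeterministic tree-walking transducer* has finitely many states. Depending on its state and on the label and child number of the current node, it emits a word, changes state, and stays, moves to a child, or moves up. It starts at the root and accepts by leaving the root upward in its final state.

**Corollary 2.2 (Tree-Walking Transducers).** *Let $L$ be the output language of such a transducer on a regular tree language, and let $\varphi$ be a rational interpretation. The Zariski closure of $\varphi(L)$ is computable.*

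*Proof.* Absorb child numbers into labels. Treat a transition from $q$ to $q'$ that emits $w$ as a command with matrix $E_{qq'}\otimes\mathrm{diag}(1,\varphi(w))$, where $E_{qq'}$ is a matrix unit. Translate trees to programs by
$$P(f(t_1,\dots,t_n))=\Big(\mathit{stay}_f+\sum_i \mathit{down}_{f,i};P(t_i)\Big)^*;\mathit{up}_f .$$
Each named part is the choice among the corresponding transitions, or a command with matrix $0$ if there are none. These programs form a regular tree language. The block of a trace's matrix indexed by the initial and final states is $\mathrm{diag}(1,\varphi(w))$ if the trace is an accepting run with output $w$, and $0$ otherwise. Apply Theorem 1.2, project to this block, and keep the part with leading entry $1$. ∎

The deterministic transducers already give all multiple context-free languages [27].

## 3 Sets of Affine Programs

### 3.1 Programs and Executions

Programs have the syntax $s::=a\mid s;s\mid s+s\mid s^*$ with $a\in\Sigma$. A *trace* of $s$ is a word in the language of the regular expression $s$. By adding nonterminals, we may assume that each production of a grammar applies one constructor to nonterminals.

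**Definition 3.1 (Flow Graph and Width).** The flow graph of $s$ has vertices $\mathrm{in}(t)$ and $\mathrm{out}(t)$ for each occurrence $t$ of a subprogram, and the following edges.

- For $t=a$: an edge $\mathrm{in}(t)\to\mathrm{out}(t)$ labeled $a$.
- For $t=t_1;t_2$: edges $\mathrm{in}(t)\to\mathrm{in}(t_1)$, $\mathrm{out}(t_1)\to\mathrm{in}(t_2)$ and $\mathrm{out}(t_2)\to\mathrm{out}(t)$.
- For $t=t_1+t_2$: edges $\mathrm{in}(t)\to\mathrm{in}(t_i)$ and $\mathrm{out}(t_i)\to\mathrm{out}(t)$ for $i=1,2$.
- For $t=t_1^*$: edges from each of $\mathrm{in}(t),\mathrm{out}(t_1)$ to each of $\mathrm{in}(t_1),\mathrm{out}(t)$.

Unlabeled edges carry the identity matrix, and $\varphi(\pi)$ is the product along a path $\pi$. An *execution* is a path from $\mathrm{in}(s)$ to $\mathrm{out}(s)$. Its *width* is the largest number of times it enters any one subprogram occurrence.

### 3.2 Closed Sets

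We work over $\overline{\mathbb Q}$. We write $\mathrm{Mat}_d$ for the $d\times d$ matrices, which act on row vectors, and $\operatorname{cl}$ for Zariski closure. Closed sets are represented by generators of their ideals, so their equality is decidable. We use two elementary facts throughout.

- For a polynomial map $f$, we have $\operatorname{cl}f(X\times Y)=\operatorname{cl}f(\operatorname{cl}X\times\operatorname{cl}Y)$. This set is computable from $\operatorname{cl}X$ and $\operatorname{cl}Y$, and is irreducible if they are.
- If a polynomial $p$ takes only the values $0$ and $1$ on $X$, then $\operatorname{cl}(X\cap\{p=1\})=\operatorname{cl}(X)\cap\{p=1\}$.

We also use two published algorithms.

**Theorem 3.2 (Hrushovski et al. [10, §6]).** *Given a constructible set of matrices defined over $\overline{\mathbb Q}$, one can compute the closure of the semigroup it generates.*

**Theorem 3.3 (Derksen, Jeandel and Koiran [5, §3]).** *Given finitely many invertible matrices over a finitely generated field extension of $\mathbb Q$, one can compute the closure of the group they generate.*

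We need Theorem 3.3 only for cyclic groups.

### 3.3 Markers

A larger interpretation can record several segments of a trace separately.

**Lemma 3.4 (Markers).** *Let $\mu_1\cdots\mu_l$ be a word over a fresh alphabet $\Delta$. One can compute a rational interpretation $\psi$ of $\Sigma\cup\Delta$ such that, for every language $L$, the closure of*
$$\{(\varphi(w_0),\dots,\varphi(w_l)): w_0\mu_1w_1\cdots\mu_lw_l\in L,\ w_i\in\Sigma^*\}$$
*is computable from $\operatorname{cl}\psi(L)$.*

*Proof.* For $0\le i\le l$, let $\varphi_i(a)=\mathrm{diag}(1,I,\dots,\varphi(a),\dots,I)$, with $\varphi(a)$ in slot $i$ of the $l+1$ matrix slots. For $a\in\Sigma$ and $\sharp\in\Delta$, put
$$\psi(a)=\sum_iE_{ii}\otimes\varphi_i(a),\qquad \psi(\sharp)=\sum_{i:\,\mu_i=\sharp}E_{i-1,i}\otimes I .$$
Block $(0,l)$ of $\psi(w)$ is $\mathrm{diag}(1,\varphi(w_0),\dots,\varphi(w_l))$ if $w$ has the stated form, and $0$ otherwise. ∎

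## 4 Vector-State Semantics of Bounded Width

### 4.1 Multilinear Systems

**Theorem 4.1 (Closure of a Multilinear System).** *Let $R\subseteq\mathbb Q^D$ be the least set that contains finitely many given vectors and is closed under finitely many given rational linear and bilinear operations. Then $\operatorname{cl}R$ is computable.*

*Proof Sketch.* Fixing one argument of a bilinear operation gives a matrix. We repeatedly close the current approximation under all matrices obtained from it in this way, using Theorem 3.2. This produces an increasing chain of closed monoids. At some stage, every long product of their elements has a factor that can be replaced by an element of that stage's monoid. Such replacements shorten every deep branch of a term, so the iteration stops. Appendix B gives the full proof. ∎

### 4.2 Truncated Vector-States Are Multilinear

**Proposition 4.2 (Bounded Width).** *Given $\mathcal G$, $\varphi$ and $K\ge1$, one can compute the closure of the set of matrices of executions of width at most $K$ of programs in $L(\mathcal G)$.*

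*Proof.* For $0\le j\le K$, consider $j$-tuples of executions of $s$ that together enter each subprogram at most $K$ times. Let $R_j(s)$ be the set of their tuples of matrices. As in [16], these sets obey compositional rules.

- $R_j(a)$ contains only $(\varphi(a),\dots,\varphi(a))$.
- $R_j(s;t)$ consists of the componentwise products of a tuple in $R_j(s)$ and a tuple in $R_j(t)$.
- $R_j(s+t)$ consists of the interleavings of a tuple in $R_i(s)$ and a tuple in $R_{j-i}(t)$, for $i\le j$.
- $R_j(s^*)$ is obtained by splitting a tuple in $R_i(s)$, for $i\le K$, into $j$ consecutive, possibly empty groups and multiplying each group.

Encode $(M_1,\dots,M_j)$ as $\bigotimes_i\mathrm{diag}(1,M_i)$ in $V_j=\mathrm{Mat}_{d+1}^{\otimes j}$. The empty tuple is encoded as the scalar $1$. Each instance of a rule uses each matrix of its arguments exactly once, so it is induced by a rational linear or bilinear map on encodings.

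Take the direct sum of one copy of $V_j$ for each nonterminal and each $j\le K$. A production together with a rule instance gives a constant or an operation on this sum: project the arguments to the appropriate summands, apply the rule, and inject the result. The generated set consists of the encodings of the derivable tuples, and possibly $0$. Apply Theorem 4.1, and keep the part where the leading entry of the start symbol's copy of $V_1$ is $1$. ∎

## 5 Unbounded Width

### 5.1 Flattening

Fix $m\ge d$ that is a multiple of the order of every root of unity of degree at most $d!$ over $\mathbb Q$. Consider a finite directed graph whose edges carry rational $d\times d$ matrices. A *cycle* is any closed path, possibly empty.

**Definition 5.1 (Thin Paths and Schemes).** A path is *$K$-thin* if no vertex occurs on it more than $K$ times. A *scheme* is an expression
$$\rho=x_0\,w_1^\omega\,x_1\cdots w_n^\omega\,x_n,$$
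where $x_0w_1x_1\cdots w_nx_n$ is a path and each $w_i$ is a cycle. We call the $w_i$ the *pumps* and the $x_i$ the *links*, and put
$$[\rho]=\operatorname{cl}\{\varphi(x_0w_1^{mj_1}x_1\cdots w_n^{mj_n}x_n): j_1,\dots,j_n\ge1\}.$$

The choice of $m$ makes $[\rho]$ irreducible (Lemma A.1).

**Theorem 5.2 (Flattening).** *There is a computable $K=K(d)$ with the following property. For every finite graph labeled by rational $d\times d$ matrices and every path $\pi$ in it, there is a scheme $\rho$ with the same endpoints such that $\varphi(\pi)\in[\rho]$, the scheme has at most $d^2$ pumps, and all its pumps and links are $K$-thin.*

*Proof Sketch.* Choose a scheme whose closure contains $\varphi(\pi)$ and has maximal dimension. A path that is not thin returns to some vertex many times. Deleting some of these returns multiplies its matrix, in the middle, by elements of an algebraic group. The identity component of that group can be realized with shorter pumps. This lets us shorten pumps without shrinking the closure, and shorten links without changing it. At most $d^2$ pumps are needed to attain its dimension. Appendix C gives the full proof. ∎

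### 5.2 Pumping a Family of Cycles

The pumps vary with the program, so we must pump a whole family of matrices while remembering which member was chosen.

**Lemma 5.3 (Powers with Parameters).** *Given a closed set $T$ and a polynomial map $b:T\to\mathrm{Mat}_d$, one can compute $\operatorname{cl}\{(t,b(t)^{mj}):t\in T,\ j\ge1\}$.*

*Proof.* Let the data be defined over a number field $F$. Treating components separately, assume that $T$ has a prime ideal $\mathfrak p\subseteq F[t]$. Let $E$ be the fraction field of $F[t]/\mathfrak p$, and let $\beta$ be the matrix over $E$ defined by $b$.

A polynomial in $F[t,y]$ vanishes on the required set exactly when its image in $E[y]$ vanishes at every $\beta^{mj}$. Since $m\ge d$, a change of basis over $E$ turns $\beta^m$ into $\mathrm{diag}(\beta',0)$ with $\beta'$ invertible. The positive powers of $\beta'$ are dense in the group it generates. Hence Theorem 3.3 computes the ideal of $\{\beta^{mj}:j\ge1\}$ in $E[y]$. Its contraction to $F[t,y]$ is a standard Gröbner basis computation [8]. ∎

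### 5.3 Proof of Theorem 1.2

*Reduction to $k=1$.* The programs $(s;\sharp)^*$ with $s\in L(\mathcal G)$ are generated by a grammar. Apply Lemma 3.4 to their traces, with the marker word $\sharp^k$. The resulting tuples are those of $\langle\!\langle L(\mathcal G)\rangle\!\rangle_k$, followed by an identity matrix. So it suffices to compute $X=\operatorname{cl}\langle\!\langle L(\mathcal G)\rangle\!\rangle_1$ for arbitrary grammars and interpretations.

*Marked programs.* Put $n=d^2$ and $K'=(2n+1)K(d)$, and take fresh letters $\sharp_1,\dots,\sharp_n$. A *marking* of $s$ is a choice of vertices $q_1,\dots,q_n$ of its flow graph. The marked program replaces each subprogram $t$ by
$$\Big(\sum_{i:\,q_i=\mathrm{in}(t)}\sharp_i\Big)^*;\ t;\ \Big(\sum_{i:\,q_i=\mathrm{out}(t)}\sharp_i\Big)^*,$$
omitting a factor whose sum is empty. Its traces are those of the flow graph of $s$ with a self-loop $\sharp_i$ added at each $q_i$. All marked programs are generated by a grammar whose nonterminals also record the set of markers placed below them.

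Let $T$ be the set of tuples $(\varphi(x_0),\varphi(w_1),\dots,\varphi(w_n),\varphi(x_n))$, with $x_i,w_i\in\Sigma^*$, such that
$$x_0\,\sharp_1w_1\sharp_1\,x_1\cdots\sharp_nw_n\sharp_n\,x_n$$
is the trace of an execution of width at most $K'$ of a marked program. Proposition 4.2 and Lemma 3.4 compute $\operatorname{cl}T$. Then $n$ applications of Lemma 5.3, followed by multiplication, compute
$$X'=\operatorname{cl}\{A_0B_1^{mj_1}A_1\cdots B_n^{mj_n}A_n:(A_0,B_1,\dots,B_n,A_n)\in T,\ j_i\ge1\}.$$
Closures may be taken between these steps, because each fixed choice of exponents gives a polynomial map. We show that $X'=X$.

*Soundness.* The part of a marked execution between the two occurrences of $\sharp_i$ is a cycle at $q_i$. Repeating these cycles gives executions of the same unmarked program. Hence $X'\subseteq X$.

*Completeness.* Let $\pi$ be an execution of some $s\in L(\mathcal G)$, and take $\rho$ from Theorem 5.2. Pad $\rho$ with empty pumps until it has $n$ of them, and mark the base vertex of each pump. Traverse every link and pump once, emitting $\sharp_i$ before and after the $i$th pump. This marked execution visits each original vertex at most $K'$ times and emits $2n\le K'$ markers, so its width is at most $K'$. Its tuple is in $T$, and therefore $\varphi(\pi)\in[\rho]\subseteq X'$. ∎

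## 6 Checking a Given Invariant

Example 1.1 shows that no finite width is exact for all equations. One width does suffice for all equations of a given degree.

**Theorem 6.1 (Degree Bounds Width).** *Given $\mathcal G$, $\varphi$, a rational input vector $v$ and a rational polynomial $p$ of degree at most $\delta\ge1$, put $D=\binom{d+\delta}{\delta}$. Then $p(v\varphi(\pi))=0$ holds for all executions $\pi$ of programs in $L(\mathcal G)$ if and only if it holds for those of width at most $D$. This can be decided with $|\mathcal G|^{O(1)}D^{O(D)}$ arithmetic operations. The problem is EXPTIME-hard already for $\delta=1$.*

*Proof.* Commands act linearly on the $D$ monomials of degree at most $\delta$. Thus $p(v\varphi(\pi))=\alpha\psi(\pi)\beta$ for vectors $\alpha,\beta$ and a $D$-dimensional interpretation $\psi$.

Take a shortest violating execution of a program, and suppose that it visits a vertex $l$ times. Let $\alpha_i$ and $\beta_i$ be the row and column vectors contributed by the parts before and after the $i$th visit. Then $\alpha_i\beta_i\ne0$, while $\alpha_i\beta_j=0$ for $i<j$ by minimality. The matrix $(\alpha_i\beta_j)$ has rank $l$, so $l\le D$.

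Build the multilinear system of Proposition 4.2 for $\psi$ and $K=D$. Its dimension and its number of operations are $|\mathcal G|D^{O(D)}$. Compute the span of its generated set by saturating a basis, as in [25], and test the linear condition on that span.

For hardness, we use the EXPTIME-hard problem of whether a context-free language meets the intersection of deterministic automata $\mathcal A_1,\dots,\mathcal A_n$ [26]. Take their states and one extra state *goal* as basis vectors. Letters act by the transition functions and send *goal* to $0$. The letter $\sharp$ sends the accepting states of $\mathcal A_i$ to the initial state of $\mathcal A_{i+1}$, or to *goal* if $i=n$. It sends all other states to $0$. Consider the programs $(w;\sharp)^*$ with $w$ in the context-free language, started in the initial state of $\mathcal A_1$. The *goal* coordinate is always $0$ exactly when the intersection is empty. ∎

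For a single program with polynomial assignments and nondeterministic branching, checking a polynomial equation is decidable [21]. This does not extend to sets.

**Theorem 6.2 (Polynomial Assignments).** *With polynomial assignments, it is undecidable whether $z=0$ holds on exit from every program of a grammar, from a given initial state. This holds even if each program has just one loop.*

*Proof.* Take a two-counter machine with counters $x_1,x_2$ and numbered locations. Write $[p\ne0]$ for $z:=z\cdot p$. Write $[pc=l]$ for $z:=z\cdot\prod_{l'\ne l}(pc-l')$. For each transition from $l$ to $l'$, form $[pc=l];u;pc:=l'$, where $u$ is

- $x_c:=x_c+1;\ t:=0$ for an increment;
- $[x_c\ne0];\ x_c:=x_c-1;\ t:=0$ for a decrement;
- $t:=x_c$ for a zero test.

Let $\mathit{Step}$ be the choice among these commands. Let $U$ be $i:=i+1;[t-i\ne0]$, and consider
$$S::=(\mathit{Step};\ i:=0;\ B;\ [x_1-i\ne0];\ [x_2-i\ne0])^*;[pc=\mathit{halt}],\qquad B::=U\mid U;B .$$
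Start at the initial location with $z=1$ and all other variables $0$.

Suppose that $B$ derives $n$ copies of $U$. An iteration that keeps $z\ne0$ has $t\notin\{1,\dots,n\}$ and ends with neither counter equal to $n$. By induction, while $z\ne0$, each iteration ends with both counters in $\{0,\dots,n-1\}$ and each zero test is correct. Conversely, a halting run is simulated with $z\ne0$ once $n$ exceeds its counter values. So some program violates $z=0$ exactly when the machine halts. ∎

## 7 Related Work

***Sets of programs.*** Unrealizability logics [15, 22] and the semantics of Kim et al. [16] provide proof principles for sets of programs. Our rules in §4.2 are truncations of the vector-state rules of [16]. Using a loop to observe several executions (§5.3) follows their minimality proof. Hu et al. reduce unrealizability for expression grammars to program verification [11], and decide it for conditional linear integer arithmetic on finitely many examples [12]. Krogmeier et al. [17] decide synthesis for coherent uninterpreted programs with loops. We know of no earlier method that computes strongest polynomial invariants for grammars of looping programs.

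***Algebraic invariants.*** Müller-Olm and Seidl compute bounded-degree invariants of recursive affine programs [20]. Zariski closures were known to be computable for finitely generated groups [5], regular languages [10] and one-counter languages [1]. They are not computable for indexed languages [1].

Several of our ingredients come from this literature. Counting classes of equal-rank matrices by multilinear algebra follows [10], and pumping matrices of stable rank follows [1]. Nosan et al. [23] bound chains of closed groups generated over a number field, and use Schreier generators in this setting. Factorizations into blocks of constant rank are classical [24]. Groups inside the closure of a semigroup are also used in recent work on Burnside problems [9]. The part of our argument specific to loops is Theorem 5.2, with its independence from the graph.

***Flatness and linearization.*** Path schemes come from the study of vector addition systems [18]. For finite rational matrix semigroups, Bumpus et al. [4] give length bounds that depend only on the dimension. The iteration in Theorem 4.1 is a form of Newtonian program analysis [7]; what needs proof is that it terminates on closed sets. Representing walks with boundedly many visits by tuples is standard for tree transducers [6]. Product tests like those in Theorem 6.2 appear in [2].

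## 8 Conclusion

The need to follow unboundedly many executions does not prevent exact algebraic analysis of sets of affine programs. Up to Zariski closure, bounded width and boundedly many pumps account for every execution of every program in a grammar.

Two questions remain. Our termination proof gives no complexity bound. We also treat each $k$ separately, and do not know whether one can compute a single finite description of the invariants for all $k$.

## A Algebraic Preliminaries

We write $G^\circ$ for the identity component of an algebraic group $G$, and use the following standard facts. See [13] for the algebraic geometry.

- **(F1)** A nonempty closed subsemigroup of an algebraic group is a subgroup.
- **(F2)** The group generated by finitely many closed connected subgroups is closed and connected, and is a finite product of them, with repetitions.
- **(F3)** For a morphism from a smooth irreducible variety to affine space in characteristic $0$, the dimension of the closure of the image is the maximal rank of the differential. This rank is attained on a dense open set.
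- **(F4)** If $ab$, $b$ and $bc$ have rank $r$, so does $abc$, by Frobenius' inequality.
- **(F5)** If the $B_i$ are $r\times d$ and the $A_j$ are $d\times r$, the matrix $(\det B_iA_j)_{i,j}$ has rank at most $2^d$, by the Cauchy–Binet formula.

A *rank factorization* of a matrix of rank $r$ is a product $AB$ with $A$ of size $d\times r$ and $B$ of size $r\times d$. We allow $r=0$, with $\mathrm{GL}_0$ trivial.

For an idempotent $e$ of rank $r$, let $G_e=\{x:exe=x,\ \operatorname{rank}x=r\}$. This is a group isomorphic to $\mathrm{GL}_r$, with identity $e$. A matrix $a$ is *stable* if $\operatorname{rank}a^2=\operatorname{rank}a$. It then lies in $G_e$ for the idempotent $e$ with the same image and kernel. If $m\ge d$, then $w^m$ is stable for every $w\in\mathrm{Mat}_d$. We write $w^\omega$ for the closure of $\{w^{mj}:j\ge1\}$ in the corresponding $G_e$. It is a group by (F1).

**Lemma A.1 (Bounded Torsion).** *Let $F$ be a number field. Let $m\ge d$ be a multiple of the order of every root of unity of degree at most $d!\,[F:\mathbb Q]$. There is a number $\kappa$, computable from $d$ and $m$, such that for all $r\le d$:*

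1. *$w^\omega$ is connected for every $r\times r$ matrix $w$ over $F$;*
2. *every closed subgroup of $\mathrm{GL}_r$ with dense $F$-points has at most $\kappa$ components.*

*Proof.* (1) The nonzero eigenvalues of $w$ generate a group $\Lambda$ whose torsion is killed by $m$. So those of $w^m$ generate the torsion-free group $\Lambda^m$. By Jordan decomposition, $w^\omega$ is the product of a unipotent group and a diagonalizable group with character group $\Lambda^m$. Both are connected.

(2) Each component of such a group $G$ contains an $F$-point $g$, and $g^m\in g^\omega\subseteq G^\circ$. So the exponent of $G/G^\circ$ divides $m$. Some finite subgroup of $G$ meets every component [3, Lemme 5.11]. By Jordan's theorem, it has an abelian subgroup of index at most a computable $J(d)$. That subgroup is diagonalizable, so it is generated by $d$ elements. Its image in $G/G^\circ$ has order at most $m^d$. Take $\kappa=J(d)m^d$. ∎

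**Lemma A.2 (Blocks of Constant Rank).** *For all $d$ and $L$ there is a computable $N$ such that every sequence of $N$ matrices in $\mathrm{Mat}_d$ has $L$ adjacent nonempty blocks whose products generate a semigroup of constant rank.*

*Proof.* Color each pair of positions by the rank of the product between them. For large $N$, Ramsey's theorem gives any desired number of adjacent blocks, with products $y_0,y_1,\dots$, such that all $y_i\cdots y_j$ have the same rank $r$.

Take rank factorizations $y_i=A_iB_i$, and put $\Delta_{ij}=\det B_{i-1}A_j$ for $i,j\ge1$. Then $\Delta_{ii}\ne0$. Color each pair $i<j$ by which of $\Delta_{ij},\Delta_{ji}$ vanish, and take a homogeneous set $i_0<\dots<i_n$ with $n\ge\max(L,2^d)$. If any entry on this set vanished, the corresponding submatrix would be triangular of rank $n+1$, contradicting (F5).

So none vanishes. The product $y_{i_{l-1}}\cdots y_{i_l-1}$ has the form $A_{i_{l-1}}gB_{i_l-1}$ with $g$ invertible. Every product of these matrices, in any order, therefore has rank $r$. ∎

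## B Closure of a Multilinear System

**Lemma B.1 (Replacement).** *Let $M_0\subseteq M_1\subseteq\cdots$ be closed submonoids of $\mathrm{Mat}_D$ with dense rational points, and let $M$ be their union. There are $n_0$ and $N$ such that, in every product of $N$ elements of $M$, some nonempty block can be replaced by one element of $M_{n_0}$ without changing the product.*

*Proof.* For stable $a,b\in M$ of the same rank $r$, write $a\to b$ if $\operatorname{rank}(acb)=r$ for some $c\in M$. This relation is reflexive, and it is transitive by (F4).

Its equivalence has finitely many classes. Indeed, order any finite list of inequivalent elements $a_i=A_iB_i$ of rank $r$ so that $a_i\not\to a_j$ for $i<j$. Then $(\det B_iA_j)$ is triangular with nonzero diagonal, so by (F5) the list has at most $2^D$ elements.

Each class contains an idempotent, because $M$ contains the identity of the group $G_e$ of each of its stable elements, by (F1). Choose one idempotent per class, and let $F$ be a number field containing their entries.

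Let $e$ be a chosen idempotent and suppose $e\in M_i$. Then $M_i\cap G_e$ is a closed subgroup of $G_e$ by (F1). It is open in $eM_ie$, so its $F$-points are dense. As $i$ grows, the identity components of these groups stabilize, and Lemma A.1 bounds the number of components. Hence the groups stabilize. Choose $n_0$ such that

- $M\cap G_e\subseteq M_{n_0}$ for every chosen $e$, and
- every polynomial of degree at most $D$ that vanishes on $M_{n_0}$ vanishes on $M$.

Take $N$ from Lemma A.2 with $L=3$. A product of $N$ elements has adjacent blocks with products $u_1,u_2,u_3$ that generate a semigroup of constant rank $r$. They are stable and equivalent to one chosen $e$. So there are $c_1,c_2,z_1,z_2\in M$ for which
$$u_1c_1e,\qquad ec_2u_3,\qquad ez_1u_1,\qquad u_3z_2e$$
have rank $r$. Each condition is the nonvanishing of a minor, so we may take $c_1,c_2\in M_{n_0}$. By (F4), the matrices
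$$\alpha=ez_1u_1c_1e,\qquad\beta=ec_2u_3z_2e,\qquad\gamma=ez_1u_1u_2u_3z_2e$$
lie in the group $M\cap G_e$. Put $h=\alpha^{-1}\gamma\beta^{-1}\in M_{n_0}$. Then
$$ez_1\,u_1(c_1hc_2)u_3\,z_2e=ez_1\,u_1u_2u_3\,z_2e .$$
The matrix $ez_1u_1$ has the same row space as $u_1$, and $u_3z_2e$ has the same column space as $u_3$. The outer factors therefore cancel, giving $u_1(c_1hc_2)u_3=u_1u_2u_3$. ∎

*Proof of Theorem 4.1.* Let $X_0$ be the set of given vectors. A *step over $X$* is the matrix of a given linear operation, or of $f(x,\cdot)$ or $f(\cdot,x)$ for a given bilinear $f$ and $x\in X$. Let $M_i$ be the closure of the monoid generated by the steps over $X_i$, and put $X_{i+1}=\operatorname{cl}(X_iM_i)$.

These sets increase with $i$ and are computable by Theorem 3.2. By induction, they have dense rational points and $X_i\subseteq\operatorname{cl}R$. If $X_{i+1}=X_i$, then $X_i$ is closed under the operations and equals $\operatorname{cl}R$. It remains to show that this happens.

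Take $n_0$ and $N$ from Lemma B.1. Consider terms with leaves in $X_0$, *proper* nodes labeled by the operations, and *free* unary nodes labeled by elements of $M_{n_0}$. Every such term has its value in $\bigcup_iX_i$. For $v\in R$, choose a term with value $v$ and the fewest proper nodes.

Suppose that a branch contains $N$ proper nodes, and take $N$ successive ones. Each acts on the value passed up the branch by a step, which depends only on its other argument, if any. Multiply that step by the labels of the free nodes directly above it. This gives a product of $N$ elements of $\bigcup_iM_i$. Lemma B.1 replaces a nonempty stretch of the branch, together with its side arguments, by one free node. The value $v$ is unchanged, contradicting minimality.

Thus every branch has fewer than $N$ proper nodes. A term with no proper node has its value in $X_{n_0+1}$, and each further level of proper nodes raises the index by at most one. Hence $R\subseteq X_{n_0+N}$. ∎

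## C Proof of the Flattening Theorem

Take $m$ as in §5.1, and $\kappa$ from Lemma A.1 with $F=\mathbb Q$. The closure of a scheme is
$$[\rho]=\operatorname{cl}\big(\varphi(x_0)\varphi(w_1)^\omega\varphi(x_1)\cdots\varphi(w_n)^\omega\varphi(x_n)\big),$$
which is irreducible. Replacing part of a scheme by a scheme with the same endpoints and a larger closure can only enlarge $[\rho]$.

### C.1 Connected Groups from Short Words

**Lemma C.1 (Short Pumps).** *Let $b=\max(2\kappa,d^{4m})$. Let $G\subseteq\mathrm{GL}_r$, with $r\le d$, be the closure of the group generated by a finite set $\Gamma$ of rational matrices. Then $G^\circ$ is a finite product whose factors are words over $\Gamma$ or sets $z^\omega$, with $z$ a word over $\Gamma$ of length at most $b$.*

*Proof.* Words do not use inverses. They are dense in $G$ by (F1).

Let $U_j$ be generated by the groups $pz^\omega p^{-1}$, for words with $|z|\le b$ and $|p|\le j$. These are increasing closed connected groups, so $U_j=U_{j+1}$ for some $j\le d^2$. Then $U=U_j$ is normalized by $\Gamma$, hence by $G$.

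By (F2), $U$ is a finite product of sets $pz^\omega p^{-1}$ with $|p|\le d^2\le b$. Since $p^\omega$ is a subgroup of $U$ containing $p^m$,
$$pz^\omega p^{-1}\subseteq p\,z^\omega\,p^{m-1}\,p^\omega\subseteq U .$$
So $U$ has the required form. We show that $U=G^\circ$.

Let $\theta$ be the adjoint action of $G$ on the Lie algebra of $G/U$, which has dimension at most $d^2$. Then $\theta(z)^m=1$ whenever $|z|\le b$. The span of the pairs $(1,\theta(z)^{\otimes m})$ with $|z|\le j$ grows strictly with $j$ until it stabilizes. Its dimension is at most $1+d^{4m}$, so it has stabilized at $j=b$. The matrix $\theta(z)^m-1$ is a linear function of this pair. Hence $\theta(z)^m=1$ for all words, and so on all of $G$. A connected group of finite exponent is trivial in characteristic $0$. Thus $\theta$ is trivial on $G^\circ$, and $G^\circ/U$ is abelian.

For each coset $C$ of $G^\circ$, choose words $p_C\in C$ and $n_C\in C^{-1}$ of length less than $\kappa$, both empty for $C=G^\circ$. A word $a_1\cdots a_l\in G^\circ$ whose prefixes lie in the cosets $C_0,\dots,C_l$ equals
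$$\prod_{i=1}^l(p_{C_{i-1}}a_in_{C_i})(p_{C_i}n_{C_i})^{-1}.$$
So the words of length at most $2\kappa$ in $G^\circ$ generate a dense subgroup of $G^\circ$. Their $m$th powers lie in $U$. The connected abelian group $G^\circ/U$ therefore has finite exponent and is trivial. ∎

### C.2 Cutting a Long Cycle

**Lemma C.2 (Cutting).** *For every $\delta$ there is a computable $N=N(d,\delta)$ with the following property. Let $u$ be a concatenation of $N$ nonempty cycles at a vertex $q$. There are an irreducible closed set $Y$ and a scheme $\sigma$ from $q$ to $q$ such that:*

1. *$\varphi(u)\in Y\subseteq[\sigma]$;*
2. *every pump of $\sigma$ is shorter than $u$;*
3. *for every polynomial $f$ of degree at most $\delta$ that does not vanish identically on $Y$, there is a cycle $u'$ at $q$, shorter than $u$, with $\varphi(u')\in Y$ and $f(\varphi(u'))\ne0$.*

*Proof.* Fix $t\ge2b$ with $t>\kappa\binom{d^2+\delta}{\delta}$. The number $L$ below is chosen large enough for one application of Ramsey's theorem. It depends only on $d$ and $t$.

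***Deletions as group elements.*** By Lemma A.2, for large $N$ we can write $u=x\,v_0v_1\cdots v_{2L}\,y$, where the $v_i$ are nonempty cycles at $q$ whose matrices generate a semigroup of constant rank $r$. Take rational rank factorizations $\varphi(v_i)=A_iB_i$. All $B_iA_j$ are invertible. Adjusting the factorizations from left to right, we arrange that $B_{i-1}A_i=I$. Put
$$A=\varphi(x)A_0,\qquad B=B_{2L}\varphi(y),\qquad h_i=B_{2i-2}A_{2i}\quad(1\le i\le L).$$
Then $\varphi(u)=AB$. Deleting $v_{2i-1}$ for all $i$ in a set $S$ gives a cycle with matrix $Ah_SB$, where $h_S$ is the product of the $h_i$, $i\in S$, in increasing order.

***A common group.*** For an interval $J\subseteq\{1,\dots,L\}$, let $H_J$ be the closure of the group generated by $\{h_i:i\in J\}$. Color $J$ by the dimension and the number of components of $H_J$. There are at most $(d^2+1)\kappa$ colors. By Ramsey's theorem, there are adjacent nonempty intervals $J_0,\dots,J_t$ that all have the same color as their union. A closed subgroup with the same dimension and number of components is the whole group. So all $H_{J_j}$ equal one group $H$. Put
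$$Y=\operatorname{cl}(AH^\circ B).$$
This set is irreducible and contains $\varphi(u)$.

***Proof of (3).*** Let $\mathcal F$ be the space of functions on $H$ that agree on each component with some polynomial of degree at most $\delta$. It is a translation-invariant space of regular functions, of dimension less than $t$. Let $\mathcal F_j$ be the subspace that vanishes at all $h_S$ with $S\subseteq J_1\cup\dots\cup J_j$. These subspaces decrease, so $\mathcal F_j=\mathcal F_{j+1}$ for some $j<t$.

Then $\mathcal F_j$ is invariant under right translation by each $h_i$ with $i\in J_{j+1}$. The stabilizer of $\mathcal F_j$ is a closed subgroup, so it is all of $H$. Every function in $\mathcal F_j$ vanishes at $h_\emptyset=I$, and hence everywhere. Thus $\mathcal F_t=0$.

Now take $f$ as in (3), and any $i_0\in J_0$. Consider the function that sends $g$ to $f(Ah_{i_0}gB)$ if $h_{i_0}g\in H^\circ$, and to $0$ otherwise. It is a nonzero member of $\mathcal F$, so it is nonzero at some $h_S$ with $S\subseteq J_1\cup\dots\cup J_t$. The deletions indexed by $\{i_0\}\cup S$ give the required $u'$.

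***Proof of (1) and (2).*** The *window* of an interval $[i,i']$ is the cycle $v_{2i-2}\cdots v_{2i'}$. Each $v_l$ lies in at most two of the windows of $J_0,\dots,J_t$. So one of these intervals, $J=[i,i']$, has a window $z_0$ with
$$|z_0|\le 2|u|/(t+1)<|u|/b .$$
For $j\in J$, let $z_j$ be $z_0$ with $v_{2j-1}$ deleted. Put $A'=A_{2i-2}$ and $B'=B_{2i'}$. Then $\varphi(z_0)=A'B'$ and $\varphi(z_j)=A'h_jB'$. With $\gamma_0=B'A'$ and $\gamma_j=h_j\gamma_0$, we have
$$\varphi(z_j)A'=A'\gamma_j\qquad(j\in J\cup\{0\}).$$

Write $u=x'z_0y'$, so that $\varphi(x')A'=A$ and $B'\varphi(y')=B$. Inserting $z_{j_1}\cdots z_{j_l}$ directly after $x'$ gives a cycle with matrix $A\gamma_{j_1}\cdots\gamma_{j_l}B$.

Let $G$ be the closure of the group generated by the $\gamma_j$. It contains $H$, so $G^\circ\supseteq H^\circ$. Express $G^\circ$ as in Lemma C.1, replace each $\gamma_j$ by $z_j$, and insert the result after $x'$. This gives a scheme $\sigma$ with $[\sigma]=\operatorname{cl}(AG^\circ B)\supseteq Y$. Its pumps have length at most $b|z_0|<|u|$. ∎

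### C.3 Exchanging One Pump for Another

**Lemma C.3 (Exchange).** *Let $Y\subseteq\mathrm{Mat}_d$ be closed and irreducible. Let $y_0\in Y$ be rational, and suppose that $r=\operatorname{rank}y_0^m$ is the largest rank of $y^m$ for $y\in Y$. Then the closure of some finite product of copies of $Y$ and $y_0^\omega$ contains $y^{mj}$ for all $y\in Y$ and $j\ge1$.*

*Proof.* Let $T=y_0^\omega$, with identity $e$. Write $Y^l$ for the set of products of $l$ elements of $Y$, and put $W=T\,Y^m\,T\,Y^{2m}\,T$. This set is irreducible and contains $e$, and $e$ acts on it as an identity. The sets $\operatorname{cl}(W^l)$ are therefore increasing and irreducible. They stabilize at a closed semigroup $\widehat W$. By (F1), $\widehat W\cap G_e$ is a group.

The condition $\operatorname{rank}(ey^me)=r$ defines an open subset of $Y$ that contains $y_0$ and so is dense. Take $y$ in this subset, and put $z=y^m$ and $a_j=ez^je$. Since $T$ is a group containing $y_0^m$, both $a_1$ and $a_2$ lie in $W$.

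The matrix $z$ is stable of rank $r$. Take rank factorizations $z=PQ$ and $e=P_0Q_0$. Then $Q_0P_0=I$, and $\alpha=Q_0P$, $\beta=QP_0$ and $\zeta=QP$ are invertible. Under the isomorphism $G_e\cong\mathrm{GL}_r$ given by $x\mapsto Q_0xP_0$, the element $a_j$ becomes $\alpha\zeta^{j-1}\beta$. With inverses taken in $G_e$, it follows that
$$a_j=(a_2a_1^{-1})^{j-1}a_1,\qquad z^j=z\,(a_1^{-1}a_ja_1^{-1})\,z .$$
Thus $y^{mj}\in Y^m\widehat WY^m$. By density, the closure of this set contains $y^{mj}$ for every $y\in Y$. ∎

### C.4 Proof of Theorem 5.2

Let $K=N(d,md)$ as in Lemma C.2, and note that $md\ge d^2$. A path that is not $K$-thin has a factor to which that lemma applies.

***Step 1: thin pumps.*** We claim that for every cycle $w$ there is a scheme with the same endpoints and $K$-thin pumps whose closure contains $[w^\omega]$. We use induction on $|w|$. If $w$ is $K$-thin, take $w^\omega$.

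Otherwise write $w=xuy$, and let Lemma C.2 give $Y$ and $\sigma$ for $u$. The irreducible set $Y'=\operatorname{cl}(\varphi(x)Y\varphi(y))$ contains $\varphi(w)$ and lies in $[x\sigma y]$. Let $r$ be the largest rank of an $m$th power of an element of $Y'$. Some $r\times r$ minor of $(\varphi(x)M\varphi(y))^m$ does not vanish identically for $M\in Y$, and it has degree at most $md$ in $M$. Part (3) of Lemma C.2 gives a shorter cycle $w_0=xu'y$ with $\varphi(w_0)\in Y'$ and $\operatorname{rank}\varphi(w_0)^m=r$.

Apply Lemma C.3 to $Y'$ and $\varphi(w_0)$. In the resulting product, replace $Y'$ by $x\sigma y$ and $\varphi(w_0)^\omega$ by $w_0^\omega$. This gives a scheme whose closure contains $[w^\omega]$ and whose pumps are all shorter than $w$. Apply the induction hypothesis to each pump.

***Step 2: few pumps.*** Consider the schemes with the endpoints of $\pi$ whose closure contains $\varphi(\pi)$. The path $\pi$ itself is one. Choose one whose closure $Z$ has maximal dimension $t$, so $t\le d^2$. By irreducibility:

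> $(\ast)$ Every scheme with these endpoints whose closure contains $Z$ has closure exactly $Z$.

By Step 1 and $(\ast)$, we may assume that the chosen scheme $x_0w_1^\omega\cdots w_n^\omega x_n$ has $K$-thin pumps. Consider the map
$$\mu:\prod_i\varphi(w_i)^\omega\to\mathrm{Mat}_d,\qquad(g_1,\dots,g_n)\mapsto\varphi(x_0)g_1\varphi(x_1)\cdots g_n\varphi(x_n).$$
By (F3), its differential has rank $t$ on a dense open set. That set contains a point with $g_i=\varphi(w_i)^{mj_i}$ for all $i$. At this point, the tangent spaces of at most $t$ factors already give rank $t$.

Replace every other $w_i^\omega$ by the path $w_i^{mj_i}$. The new closure lies in $Z$ and has dimension at least $t$ by (F3), so it equals $Z$.

***Step 3: thin links.*** Among the schemes with these endpoints, closure $Z$, and at most $d^2$ pumps, all $K$-thin, choose one whose links have minimal total length. Suppose that some link is not $K$-thin. Apply Lemma C.2 to a factor $u$ of that link, obtaining $Y$ and $\sigma$.

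Let $\mu_M$ be the map $\mu$ of this scheme, with a matrix $M$ in place of this occurrence of $\varphi(u)$. Fix a point at which the differential of $\mu_{\varphi(u)}$ has a nonzero $t\times t$ minor. The differential is linear in $M$, so the same minor for $\mu_M$ is a polynomial $f(M)$ of degree at most $d^2$. It is nonzero at $\varphi(u)\in Y$. Lemma C.2 gives a shorter cycle $u'$ with $\varphi(u')\in[\sigma]$ and $f(\varphi(u'))\ne0$.

Replacing $u$ by $\sigma$ gives a scheme whose closure contains $Z$, and so equals $Z$ by $(\ast)$. Replacing $u$ by $u'$ therefore gives a scheme whose closure lies in $Z$. That closure has dimension at least $t$ by (F3), so it equals $Z$. This scheme has the same pumps and shorter links, a contradiction.

All links are therefore $K$-thin, and $\varphi(\pi)\in Z$. ∎
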